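# Convergence of a Multi-model Parameter Estimation Algorithm under White Noise: The Exact Worst-case Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem of Petridis and Kehagias for their multi-model estimation algorithm concerns a deterministic substitute for the credit functions, with the parameter held fixed. We prove a finite-time error bound for the random credit functions themselves, with parameter switching. The output noise need only be uncorrelated, with finite variance. Between switchings, the noise-free outputs must favor one model by an average margin $\delta$. Let $\epsilon$ bound the exit probabilities of the algorithm's transition matrix and put $b=\log(1/\epsilon)$. As $\epsilon\to0$, the long-run expected fraction of wrong estimates at a fixed parameter is at most
$$(1+o(1))\,\frac{\Gamma\,(\log b)^2}{4\pi^2\delta\,b},$$
where $\Gamma$ is an explicit functional of the noise covariance. For every number of models, this bound is attained, constant included, in the worst case over systems, white noises and transition matrices. We also recover the original theorem without its positivity assumption and with the best possible threshold.

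*Key words:* Parameter Estimation; Multiple Models; Switching Systems; White Noise; Rademacher–Menshov Inequality.

## 1 Introduction

Petridis and Kehagias (1998) estimate the switching parameter of a nonlinear system by running $K$ models in parallel and updating a *credit* for each. Their recursion extends the Partition Algorithm (Lainiotis, 1971) and is meant for situations where the law of the noise is unknown. Their theorem, however, concerns a recursion in which the random prediction errors are replaced by their averages. They leave the convergence of the true credits as an open problem.

More is known under stronger noise assumptions. For a hidden Markov model with known laws and conditionally independent observations, the credit recursion is the Bayes filter. Khasminskii and Zeitouni (1996) found the exact asymptotics of its error, which has order $\epsilon\log(1/\epsilon)$ when the switching rates have order $\epsilon$. Chigansky and van Handel (2007) studied the robustness of the continuous-time filter to wrong model parameters. Pambukyan and Nersisyan (2026) analyze sliding-window estimators of a switching regime, for conditionally independent observations or sub-Gaussian martingale noise. Chatzikiriakos and Iannelli (2026) bound the error of exponential weighting over a misspecified finite set of linear models, with Gaussian noise and no switching.

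The same recursion appears in the tracking of experts (Herbster & Warmuth, 1998; Vovk, 1999). The bounds there hold for individual sequences, but they control prediction loss. They do not directly control identification, because the credits may be correlated with the next noise sample even when the noise is white.

Here we assume only that the noise is white in the wide sense. No independence, martingale property, mixing, stationarity or higher moment is used. Under a margin condition on the noise-free outputs, we bound the expected number of times at which the credit of the best model is not close to one (Theorem 1). We then show that the noise term of the bound is asymptotically exact in the worst case (Theorem 4). To our knowledge, neither the order nor the constant of this worst-case error was known. The error is far larger than for the Bayes filter with independent observations, and Theorem 4 shows that this is unavoidable for the algorithm.

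The factor $(\log b)^2$ has the same origin as the one in the Rademacher–Menshov inequality (see Chobanyan, Levental & Salehi, 2006). Lemma 6 is related to the square-variation form of that inequality (Lewko & Lewko, 2012), but we need a vector version with an exact constant. Our extremal noise adapts Menshov's use of the Hilbert matrix. Cosecant matrices and the constant $1/\pi$ are familiar from the theory of triangular truncation (Mathias, 1993). Errors are counted with a recursion of the type introduced by Lindley (1952).

## 2 The Parameter Estimation Algorithm

The system and its $K\ge2$ models are
$$x_s=f(x_{s-1},u_s;z_s),\qquad y_s=g(x_{s-1},u_s;z_s)+w_s,\tag{1}$$
$$x^k_s=f(x^k_{s-1},u_s;\theta_k),\qquad y^k_s=g(x^k_{s-1},u_s;\theta_k).\tag{2}$$
We treat the inputs, the initial states and the parameter sequence $z_s$ as fixed. If they are random and independent of the noise, one conditions on them. The sequence $z_s$ need not be Markovian, and its values need not belong to $\{\theta_1,\dots,\theta_K\}$.

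Group the samples in blocks of length $L$. Let $Y_t$, $Y^k_t$ and $W_t$ be the $t$-th blocks of $y$, $y^k$ and $w$. Given a stochastic matrix $R$, a scale $\sigma>0$ and a probability vector $\pi_0$, the credits are
$$\pi^k_t=\frac{(\pi_{t-1}R)_k\;e^{-|Y_t-Y^k_t|^2/(L\sigma^2)}}{\sum_l(\pi_{t-1}R)_l\;e^{-|Y_t-Y^l_t|^2/(L\sigma^2)}}.\tag{3}$$
The estimate $\hat Z_t$ is a value $\theta_k$ of largest credit. The letter $\pi$ without indices denotes the usual constant.

Put $\bar Y_t=Y_t-W_t$ and
$$d^k_t=\frac{|\bar Y_t-Y^k_t|^2}{L\sigma^2},\qquad \zeta^k_t=\frac{2\langle W_t,Y^k_t\rangle}{L\sigma^2}.$$
When the squares in (3) are expanded, the terms that do not depend on $k$ cancel. Hence
$$\pi^k_t\ \propto\ (\pi_{t-1}R)_k\,e^{\zeta^k_t-d^k_t}.\tag{4}$$
The numbers $d^k_t$ are deterministic, and the vector $\zeta_t\in\mathbb R^K$ is linear in the noise.

For a horizon $T$, let $C=T^{-1}\sum_{t=1}^TE\,\zeta_t\zeta_t'$. Write $\operatorname{osc}\xi=\max_k\xi^k-\min_k\xi^k$. We measure the noise by
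$$\Gamma(C)=\sup\Big\{\sum_i(\operatorname{osc}\xi_i)^2:\ C=\sum_i\xi_i\xi_i'\Big\},\tag{5}$$
where the supremum is over finite decompositions. Clearly $\Gamma(C)\le2\operatorname{tr}C$. For $K=2$, $\Gamma(C)$ is the average variance of $\zeta^1_t-\zeta^2_t$.

## 3 Convergence

Petridis and Kehagias study the recursion
$$p^k_t\ \propto\ (p_{t-1}R)_k\,\alpha_{kn},\tag{6}$$
where $n$ is the active model and $-\log\alpha_{kn}$ is the average scaled error of model $k$. They assume that $R>0$, that $R_{kk}>1-\epsilon$, and that $\alpha_{nn}/\alpha_{kn}>(1+K\epsilon)/(1-\epsilon)$ for $k\ne n$. They conclude that $p_t$ converges and that its limit is largest at $n$.

We work with (3) under the following conditions.

**(C1)** $R_{kk}\ge1-\epsilon$ for all $k$, where $0<\epsilon<1$.

**(C2)** The set $\{1,\dots,T\}$ is divided into consecutive intervals $I_1,\dots,I_J$, with best models $n_1,\dots,n_J$. Successive $n_j$ are distinct, $\pi_0^{n_1}>0$, and $R_{n_{j-1}n_j}>0$. There are $\delta>0$ and $c\ge0$ such that, for every $j$, every interval $I\subset I_j$ and every $k\neq n_j$,
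$$\sum_{t\in I}\big(d^k_t-d^{n_j}_t\big)\ge\delta|I|-c .$$

**(C3)** $E|w_s|^2<\infty$, $Ew_s=0$, and $Ew_sw_{s'}'=0$ for $s\ne s'$.

Write $n(t)=n_j$ for $t\in I_j$. For $0<\nu\le1$, let $N(\nu)$ be the number of $t\le T$ at which
$$1-\pi_t^{n(t)}\ge\nu\,\pi_t^{n(t)}.$$
At all other times the best model has credit above $1/(1+\nu)$. In particular, the number $N_{\rm err}$ of times with $\hat Z_t\ne\theta_{n(t)}$ is at most $N(\nu)$.

**Theorem 1** *Assume (C1)–(C3). Choose $\nu\in(0,1]$, an integer $H\ge1$ and numbers $a,\gamma>0$. Put $A=e^{a+c}$, $\kappa=1+\pi^{-1}\log H$ and*
$$\delta_*=\delta-\log\frac{1+\epsilon(A-1)+\epsilon A\nu^{-1}e^{\delta(H-1)}}{1-\epsilon}-\frac{\gamma+c}{H}.$$
*If $\delta_*>0$, then*
$$\delta_*\,EN(\nu)\le\log\frac1{\nu\pi_0^{n_1}}+\sum_{j=2}^J\log\frac2{\nu R_{n_{j-1}n_j}}+J(H-1)\delta+T\,\Gamma(C)\Big(\frac{\kappa^2}{4a}+\frac1{4\gamma}\Big).\tag{7}$$

The numbers $H,a,\gamma$ belong to the analysis only. Two choices of them give the following corollaries. The theorem and both corollaries are proved in Appendix A.

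**Corollary 2** *Assume (C1) and*
$$e^{\delta}>\frac{1+\epsilon}{1-\epsilon}.\tag{8}$$

*(i) If (C2) holds with $c=0$ and (C3) holds, then, with $M$ depending only on $\delta$ and $\epsilon$,*
$$EN(1)\le M\Big[\log\frac1{\pi_0^{n_1}}+\sum_{j=2}^J\log\frac2{R_{n_{j-1}n_j}}+T\,\Gamma(C)\Big].$$

*(ii) If $\alpha_{nn}/\alpha_{kn}\ge e^\delta$ for all $k\ne n$ and $p^n_0>0$, then (6) converges and $\lim_t p^n_t>1/2$.*

*The threshold in (8) cannot be lowered in either statement, even for $K=2$ and $R>0$.*

**Corollary 3** *Assume (C1)–(C3). Put $b=\log(1/\epsilon)$ and $\beta=(\log b)^{-2/3}$. There are $b_0$ and $M$, depending only on $\delta$ and $c$, such that for $b\ge b_0$*
$$EN(e^{-\beta b})\le\frac{1+M\beta}{\delta}\Big[b+\log\frac1{\pi_0^{n_1}}+\sum_{j=2}^J\log\frac1{R_{n_{j-1}n_j}}+T\,\frac{\Gamma(C)(\log b)^2}{4\pi^2b}\Big].\tag{9}$$

**Remark 1:** Corollary 2(ii) contains the theorem of Petridis and Kehagias. (If $R>0$, then $p_1^n>0$ for any $p_0$.) The threshold no longer depends on $K$, and $R$ may have zero entries.

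**Remark 2:** Corollary 3 answers their open question in a time-averaged sense. We have
$$\frac1T\sum_{t=1}^TE\big(1-\pi_t^{n(t)}\big)\le \frac{EN(e^{-\beta b})}{T}+e^{-\beta b}.$$
Suppose that the parameter is fixed and $\Gamma(C)$ stays bounded. Then the right side tends to zero when first $T\to\infty$ and then $\epsilon\to0$. Some such second limit is needed, since for a fixed $R>0$ even (6) has $\lim_tp^n_t<1$.

**Remark 3:** Condition (C2) involves only the noise-free outputs. Suppose that on every interval of samples inside a regime
$$\sum_s\big(|\bar y_s-y_s^k|^2-|\bar y_s-y_s^n|^2\big)\ge m_0\cdot(\text{length})-c_0,\qquad k\ne n,$$
where $\bar y_s=y_s-w_s$. The constant $c_0$ allows for summable transients and periodic fluctuations. If the regimes consist of whole blocks, the margin inequality in (C2) holds with $\delta=m_0/\sigma^2$ and $c=c_0/(L\sigma^2)$. It also holds with $c=0$ and $\delta=(m_0-c_0/L)/\sigma^2$.

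If moreover $Ew_sw_s'\preceq vI$ and $|y^k_s|\le y_{\max}$, then $\Gamma(C)\le8Kvy_{\max}^2/(L\sigma^4)$. So if $m_0/\sigma^2$ satisfies (8), then for large $L$ the noise spoils only an $O(1/L)$ fraction of the blocks. This gives a rigorous counterpart of the approximation assumption (B) of Petridis and Kehagias.

**Remark 4:** By (9), a switching costs at most about $\delta^{-1}\log(1/R_{n_{j-1}n_j})$ wrong blocks. This has the same form as the delay in Khasminskii and Zeitouni (1996), with $\delta$ in place of a Kullback–Leibler divergence.

## 4 The Worst Case

We now show that the last term of (9) cannot be improved. Fix $K\ge2$, $\delta>0$ and a positive semidefinite $K\times K$ matrix $C$ with $\Gamma(C)>0$. Let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$. Take $L=\sigma=1$, uniform initial credits, and
$$y_s=\lambda e_n+w_s,\qquad y^k_s=\lambda e_k,\qquad 2\lambda^2=\delta.\tag{10}$$
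Here the parameter never switches and the true model is in the search set. We have $d_t^n=0$, $d_t^k=\delta$ for $k\ne n$, and $\zeta_t=2\lambda w_t$.

Let $\mathcal P(\epsilon)$ be the supremum of $\limsup_{T\to\infty}EN_{\rm err}/T$ over all $R$ satisfying (C1) and all noises satisfying (C3) with $E\zeta_t\zeta_t'=C$.

**Theorem 4** *As $\epsilon\to0$, with $b=\log(1/\epsilon)$,*
$$\mathcal P(\epsilon)=(1+o(1))\,\frac{\Gamma(C)\,(\log b)^2}{4\pi^2\,\delta\,b}.\tag{11}$$
*This remains true if the supremum is restricted to positive $R$ and to bounded, strictly stationary noises. For $K=2$ it also remains true if $R$ is fixed by $R_{12}=R_{21}=\epsilon$.*

The proof is in Appendix B.

**Remark 5:** The extremal noise depends on $\epsilon$, and its samples are uncorrelated but not independent. It consists of rare pulses whose partial sums rise by about $2b$ and then fall back. The credit lost by a model during the rise is restored by mixing with $R$, so that model keeps what it gains during the fall. For $K\ge3$ our construction also uses very small probabilities of return to model $n$. We do not claim that (11) is exact for each particular $R$.

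## 5 Conclusions

We have bounded the error of the random credit recursion, with switching, under a margin condition and wide-sense whiteness of the output noise. The noise term of the bound is asymptotically exact in the worst case, and the noise-free threshold is the best possible. The bounds concern the expected number of wrong blocks, not the error at a prescribed time. They do not cover noise that enters the state equation or inputs that depend on the noise.

## A Appendix: Proof of the Convergence Theorem

We first replace $\Gamma$ by a quadratic form, using the usual duality for moment problems.

**Lemma 5** *For every $\eta>0$ there is a positive definite $Q$ such that $\operatorname{tr}(QC)\le\Gamma(C)+\eta$ and $(\operatorname{osc}\xi)^2\le\xi'Q\xi$ for all $\xi$.*

**Proof** On the positive semidefinite cone, $\Gamma$ is finite, positively homogeneous and superadditive, hence concave. Let $Q$ be a supergradient at the interior point $C_s=C+sI$, where $s>0$. Homogeneity gives $\operatorname{tr}(QC_s)=\Gamma(C_s)$, and $\Gamma(B)\le\operatorname{tr}(QB)$ for every $B\succeq0$. Taking $B=\xi\xi'$ gives $(\operatorname{osc}\xi)^2\le\xi'Q\xi$. Hence $Q\succeq0$ and $\operatorname{tr}(QC)\le\Gamma(C_s)$.

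If $C_s=\sum\xi_i\xi_i'$, the vectors $\tilde\xi_i=C^{1/2}C_s^{-1/2}\xi_i$ decompose $C$, and
$$\sum|\xi_i-\tilde\xi_i|^2=\operatorname{tr}\big[(C_s^{1/2}-C^{1/2})^2\big]\le Ks.$$
Since $\operatorname{osc}$ is a seminorm bounded by $\sqrt2\,|\cdot|$, we get $\Gamma(C_s)^{1/2}\le\Gamma(C)^{1/2}+(2Ks)^{1/2}$. Take $s$ small and add a small multiple of $I$ to $Q$. ∎

The next lemma bounds the noise collected along all sequences of models at once. On $\{1,\dots,H\}$ use the orthonormal basis
$$v_0(i)=H^{-1/2},\qquad v_m(i)=\sqrt{2/H}\,\cos\frac{\pi m(i-\frac12)}H\quad(1\le m<H),$$
and put $\mu_m=2\sin(\pi m/2H)$. For $X_1,\dots,X_H\in\mathbb R^K$ let $\hat X_m=\sum_iv_m(i)X_i$ and
$$D(X)=\frac H{4\gamma}|\hat X_0|^2+\frac\kappa{4a}\sum_{m=1}^{H-1}\frac{|\hat X_m|^2}{\mu_m}.$$

**Lemma 6** *We have $\sum_{m=1}^{H-1}\mu_m^{-1}\le H\kappa$. Let $\phi_1,\dots,\phi_H\in\mathbb R^K$ satisfy $|\phi_i|\le1$ and $|\phi_i-\phi_{i'}|\le1$. If $\phi_{i+1}\ne\phi_i$ for at most $q$ values of $i$, then*
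$$\sum_{i=1}^H\langle\phi_i,X_i\rangle\le aq+\gamma+D(X).\tag{A.1}$$

**Proof** On $(0,\pi/2]$ we have $1/\sin x\le1/x+1-2/\pi$. Therefore
$$\frac1{\mu_m}\le\frac H{\pi m}+\frac12-\frac1\pi.\tag{A.2}$$
Summing over $m$ gives the first claim.

Let $\Delta$ be the matrix of the quadratic form $\sum_{i<H}(h_{i+1}-h_i)^2$. Its eigenvectors are the $v_m$, with eigenvalues $\mu_m^2$. The matrix $P=I-\Delta/2$ is symmetric and stochastic. Also $\sqrt{1-x}=1-\sum_{i\ge1}c_ix^i$ on $[-1,1]$, with $c_i\ge0$ and $\sum c_i=1$. Hence $G=\Delta^{1/2}=\sqrt2\,(I-P)^{1/2}$ has zero row sums and nonpositive off-diagonal entries. It follows that
$$\sum_m\mu_m|\hat\phi_m|^2=\sum_{i<i'}|G_{ii'}|\,|\phi_i-\phi_{i'}|^2\le\sum_{u:\,\phi_{u+1}\ne\phi_u}\ \sum_{i\le u<i'}|G_{ii'}|.$$
The last step uses $|\phi_i-\phi_{i'}|\le1$ and the fact that $\phi_i=\phi_{i'}$ unless a change lies between $i$ and $i'$.

The inner sum is the quadratic form of $G$ at the indicator of $\{1,\dots,u\}$. For $m\ge1$ we have $\sum_{i\le u}v_m(i)=\sqrt{2/H}\,\sin(\pi mu/H)/\mu_m$. So the inner sum equals
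$$\frac1H\sum_{m=1}^{H-1}\frac{1-\cos(2\pi mu/H)}{\mu_m}.$$
Young's (1913) inequality states that $\sum_{m=1}^M\cos(mx)/m\ge-1$ for all $M$ and all real $x$. Together with (A.2), it bounds the last display by $(2+\log H)/\pi+1-2/\pi=\kappa$. Thus $\sum_m\mu_m|\hat\phi_m|^2\le q\kappa$.

Finally, $\sum_i\langle\phi_i,X_i\rangle=\sum_m\langle\hat\phi_m,\hat X_m\rangle$ and $|\hat\phi_0|^2\le H$. Now (A.1) follows from
$$\langle\hat\phi_0,\hat X_0\rangle\le\frac\gamma H|\hat\phi_0|^2+\frac H{4\gamma}|\hat X_0|^2,\qquad\langle\hat\phi_m,\hat X_m\rangle\le\frac{a\mu_m}\kappa|\hat\phi_m|^2+\frac\kappa{4a\mu_m}|\hat X_m|^2.\quad∎$$

Now fix $Q$ as in Lemma 5 and one interval $I_j=\{t_0+1,\dots,t_1\}$. Write $n=n_j$ and
$$r^k_t=\frac{\pi^k_t}{\pi^n_t},\qquad S_t=\sum_{k\ne n}r^k_t,\qquad V_t=\log^+\frac{S_t}\nu,\qquad\Lambda^k_t=e^{\zeta^k_t-\zeta^n_t-d^k_t+d^n_t}.$$
By (4), for $l\ne n$,
$$r^l_t=\Lambda^l_t\,\frac{R_{nl}+\sum_{k\ne n}r^k_{t-1}R_{kl}}{R_{nn}+\sum_{k\ne n}r^k_{t-1}R_{kn}}.\tag{A.3}$$

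Put $X_t=Q^{1/2}\zeta_t$ for $t\in I_j$ and $X_t=0$ otherwise. Let $D_t=D(X_{t-H+1},\dots,X_t)$. The vectors $\phi^k=Q^{-1/2}(e_k-e_n)$ satisfy $\phi^n=0$, and $\langle\phi^k,X_t\rangle=\zeta^k_t-\zeta^n_t$ on $I_j$. Moreover,
$$|\phi^k-\phi^l|^2=\sup_{\xi\ne0}\frac{(\xi^k-\xi^l)^2}{\xi'Q\xi}\le1.$$
So Lemma 6 applies to every sequence of the vectors $\phi^k$.

**Lemma 7** *Start the recursion at time $t_0$ from any probability vector with positive $n$-th entry. At each step allow any stochastic matrix satisfying (C1). If $\delta_*>0$, then for every realization of the noise*
$$\delta_*\,\#\{t\in I_j:S_t>\nu\}+V_{t_1}\le V_{t_0}+(H-1)\delta+\frac1H\sum_{t=t_0+1}^{t_1+H-1}D_t.\tag{A.4}$$

**Proof** Fix $t$ with $t_0<t\le t_1+H-1$. Put $t'=\max(t-H,t_0)$, $t''=\min(t,t_1)$ and $m_t=t''-t'$, so that $1\le m_t\le H$.

Bound the denominator of (A.3) below by $1-\epsilon$ and iterate from $t'$ to $t''$. This bounds $S_{t''}$ by a sum over paths $k_u,\dots,k_{t''}$, where $t'\le u<t''$ and $k_i\ne n$ for $i>u$. Each path either has $k_u=n$, or has $u=t'$ and $k_u\ne n$. Its weight is
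$$r_u^{k_u}\prod_{i=u+1}^{t''}\frac{R_{k_{i-1}k_i}\Lambda^{k_i}_i}{1-\epsilon},\qquad\text{with } r_u^n=1.$$

Suppose that the path changes model $q$ times. It then has at most $q+1$ constant stretches after time $u$, and (C2) applies to each of them. Extend $k_u,\dots,k_{t''}$ constantly in both directions. This adds no changes. It also adds no noise inside the window $(t-H,t]$, since at each added time either $X_i=0$ or the model is $n$. Lemma 6 therefore gives
$$\prod_{i=u+1}^{t''}\Lambda_i^{k_i}\le e^{D_t+\gamma+c}\,A^q\,e^{-\delta(t''-u)}.$$

We absorb $A^q$ by multiplying the off-diagonal entries of $R$ by $A$. Each row then sums to at most $1+\epsilon(A-1)$, and its off-diagonal part sums to at most $\epsilon A$. Summing over paths gives $S_{t''}\le e^{D_t+\gamma+c}s_{m_t}$, where
$$s_0=\nu e^{V_{t'}},\qquad s_{i+1}=e^{-\delta}\,\frac{(1+\epsilon(A-1))s_i+\epsilon A}{1-\epsilon}.$$

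Since $s_i\ge\nu e^{-\delta i}$, we have $1\le\nu^{-1}e^{\delta(H-1)}s_i$ for $i\le H-1$. For these $i$ it follows that $s_{i+1}\le e^{-\delta_1}s_i$, where $\delta_1=\delta_*+(\gamma+c)/H\in(0,\delta]$. Hence
$$V_{t''}\le\big(V_{t'}+D_t+(H-m_t)\delta_1-H\delta_*\big)^+.$$

Extend $V$ constantly to the left of $t_0$ and to the right of $t_1$. Considering the cases $V_t>0$ and $V_t=0$ separately, we obtain
$$V_t-V_{t-H}\le D_t+(H-m_t)\delta-H\delta_*\mathbf 1\{V_t>0\}.$$
Sum this over $t_0<t\le t_1+H-1$. The left side telescopes to $H(V_{t_1}-V_{t_0})$, and $\sum_t(H-m_t)=H(H-1)$. Division by $H$ gives (A.4). ∎

**Proof of Theorem 1** By (C3), the $X_t$ are uncorrelated. As the window slides, each $X_t$ occupies each position once, and $\sum_iv_m(i)^2=1$. So for every $m$, the sum of $E|\hat X_m|^2$ over all windows equals $\sum_{t\in I_j}E\,\zeta_t'Q\zeta_t$. The first claim of Lemma 6 then gives
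$$\frac1H\sum_tED_t\le\Big(\frac1{4\gamma}+\frac{\kappa^2}{4a}\Big)\sum_{t\in I_j}E\,\zeta_t'Q\zeta_t.\tag{A.5}$$

On $I_1$, apply Lemma 7 from $\pi_0$. The initial value of $V$ is at most $\log(1/(\nu\pi_0^{n_1}))$.

On $I_j$ with $j\ge2$, start from $\pi_{t_0}R$ and use the identity matrix in the first step. This produces the same credits on $I_j$. Let $V^-$ be the final value of $V$ on $I_{j-1}$. Then $1/\pi_{t_0}^{n_{j-1}}\le1+\nu e^{V^-}\le2e^{V^-}$, and $(\pi_{t_0}R)_{n_j}\ge\pi_{t_0}^{n_{j-1}}R_{n_{j-1}n_j}$. So the initial value of $V$ on $I_j$ is at most
$$V^-+\log\frac2{\nu R_{n_{j-1}n_j}}.$$

Add the inequalities (A.4) over $j$. The terms $V^-$ cancel. Take expectations, use (A.5) and $\operatorname{tr}(QC)\le\Gamma(C)+\eta$, and let $\eta\to0$. This proves (7) for the number of times with $S_t>\nu$. To include the times with $S_t=\nu$, apply this result at $\nu'<\nu$ and let $\nu'\uparrow\nu$. ∎

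**Proof of Corollary 2** For (i), take $H=\nu=1$ in Theorem 1. As $a,\gamma\to0$, $\delta_*$ tends to $\delta-\log\frac{1+\epsilon}{1-\epsilon}>0$. Fix $a$ and $\gamma$ so small that $\delta_*>0$.

For (ii), rescale so that $\alpha_{nn}=1$, and let $B=R\operatorname{diag}(\alpha_{1n},\dots,\alpha_{Kn})$. Consider the Frobenius normal form of $B$. The irreducible diagonal block containing $n$ is primitive, because $B_{nn}>0$. Its Perron root satisfies $\rho\ge1-\epsilon>e^{-\delta}$. All other diagonal blocks have row sums at most $e^{-\delta}$.

Hence $\rho$ is a simple, strictly dominant eigenvalue of $B$. Therefore $\rho^{-t}B^t$ converges to a nonnegative matrix with positive $(n,n)$ entry, and so $p_t$ converges. The analogue of (A.3) for (6) gives $S_t\le e^{-\delta}(S_{t-1}+\epsilon)/(1-\epsilon)$. Consequently
$$\lim_tS_t\le\frac\epsilon{(1-\epsilon)e^\delta-1}<1.$$

For sharpness, suppose that $e^\delta<(1+\epsilon)/(1-\epsilon)$. Take $K=2$, no noise and a constant margin $\delta$. Let $R_{nk}=\epsilon'<\epsilon$ and $R_{kn}=\omega>0$, where $k\ne n$. Then $S_t=\Phi(S_{t-1})$ with
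$$\Phi(S)=e^{-\delta}\,\frac{\epsilon'+(1-\omega)S}{1-\epsilon'+\omega S}.$$
For $\epsilon'$ near $\epsilon$ and $\omega$ small, $\Phi$ is increasing and $\Phi(1)>1$. Starting from $S_0=1$, we get $S_t\ge\Phi(1)>1$ for all $t\ge1$. Both conclusions then fail. ∎

**Proof of Corollary 3** Take
$$\nu=e^{-\beta b},\qquad H=\lceil\beta b/\delta\rceil,\qquad a=(1-3\beta)b,\qquad\gamma=\beta^2b.$$
Then $\epsilon A\nu^{-1}e^{\delta(H-1)}\le e^{c-\beta b}$ and $(\gamma+c)/H=O(\beta)$. Hence $\delta_*=\delta(1-O(\beta))$.

For large $b$ we have $\kappa\le\pi^{-1}\log b$. Also $1/\gamma=\beta(\log b)^2/b$. Thus the noise coefficient in (7) is at most $(1+O(\beta))(\log b)^2/(4\pi^2b)$.

Finally, $\log(2/\nu)+(H-1)\delta\le3\beta b$ for large $b$. This is at most $b$, which accounts for $j=1$. For $j\ge2$ it is at most $3\beta\log(1/R_{n_{j-1}n_j})$, because $R_{n_{j-1}n_j}\le\epsilon$. ∎

## B Appendix: Proof of the Worst-case Theorem

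We first construct a scalar pulse which is exactly white. For $\tau,i\in\{1,\dots,F\}$ put
$$\psi^\tau_i=\frac1{F\sin\big(\pi(\tau+\frac12-i)/F\big)}.$$

**Lemma 8** *The entry $\psi_i^\tau$ is positive for $i\le\tau$ and negative for $i>\tau$. For $\tau<F$,*
$$\sum_{i\le\tau}\psi^\tau_i\ge\frac{\log\tau}\pi,\qquad\sum_{i>\tau}|\psi^\tau_i|\ge\frac{\log(F-\tau)}\pi.$$
*For every $B>0$ there is a bounded random vector $U\in\mathbb R^F$, defined together with a uniformly distributed $\tau$, such that*
$$EU=0,\qquad EUU'=\frac{B^2}FI,\qquad\|U-B\psi^\tau\|_1\le2B.$$

**Proof** The signs are clear, and the two sums are estimated by $|\sin x|\le|x|$.

The vectors $\psi^1,\dots,\psi^F$ are orthonormal. Their norms equal one by the classical identity $\sum_{i=1}^F\csc^2(\pi(i-\frac12)/F)=F^2$. Orthogonality follows from $\csc x\csc y=(\cot x-\cot y)/\sin(y-x)$, since $\sum_i\cot(\pi(\tau+\frac12-i)/F)$ does not depend on $\tau$.

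Let $h=B\,E\psi^\tau$. Then $|h|=B/\sqrt F$, so $\|h\|_1\le B$. Put $U=B\psi^\tau-h+sh$, where $s$ is an independent symmetric sign. This vector has mean zero and covariance $(B^2F^{-1}I-hh')+hh'$. ∎

**Proof of Theorem 4** The upper bound is Corollary 3 with $J=1$ and $c=0$. For the lower bound, fix $\eta\in(0,1)$ and an integer $M\ge1$. All $o(\cdot)$ terms refer to $b\to\infty$.

*Step 1: the noise.* By (5), we can write
$$C=C_0+\sum_ig_i\,\xi_i\xi_i',\qquad\operatorname{osc}\xi_i=1,\qquad g_i>0,\qquad g=\sum_ig_i\ge(1-\eta)\Gamma(C),$$
where $C_0$ is a nonnegative multiple of the all-ones matrix. The part $C_0$ is supplied by adding to each $\zeta_t$ an independent sign times a vector with equal entries. This does not affect the credits.

For each $\xi=\xi_i$, choose a maximizing index $k$ and a minimizing index $l$. Replacing $\xi$ by $-\xi$ if necessary, we may assume $l\ne n$. Call $\xi$ *direct* if $k=n$, and *alternating* otherwise. Put
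$$F=\Big\lfloor\frac b{\log b}\Big\rfloor,\quad T_q=\Big\lfloor\frac{(1-\eta)b}\delta\Big\rfloor,\quad T_c=\Big\lceil\frac{M+1}g\Big(\frac{2\pi b}{\log b}\Big)^2\Big\rceil,\quad B=\Big(\frac{gT_c}{M+1}\Big)^{1/2}.$$
Then $B\sim2\pi b/\log b$.

A *cycle* has length $T_c$ and is built as follows.

- Draw $\xi=\xi_i$ with probability $g_i/g$.
- Place $M+1$ pulses of length $F$, numbered $0,\dots,M$. Pulse $0$ starts the cycle, and pulse $1$ follows it immediately. Each of the pulses $1,\dots,M$ is followed by a *quiet stretch* of length $T_q$.
- During pulse $p$, the values of $\zeta_t$ are $U_1\xi^{(p)},\dots,U_F\xi^{(p)}$, with an independent copy of $U$ from Lemma 8. Here $\xi^{(p)}=\xi$ in the direct case, and $\xi^{(p)}=(-1)^p\xi$ in the alternating case.
- Outside the pulses, $\zeta_t=0$.

The pulses and quiet stretches occupy $O(b)$ blocks, so they fit in the cycle for large $b$.

Concatenate independent cycles and apply an independent shift, uniform on $\{1,\dots,T_c\}$. The resulting process is bounded and strictly stationary. Given the shift and the vectors $\xi$, it is centered and uncorrelated. Its covariance is
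$$\frac{(M+1)B^2}{T_c}\sum_i\frac{g_i}g\,\xi_i\xi_i'=C-C_0.$$
After the part $C_0$ is added, it is therefore an admissible noise.

Call a cycle *good* if all its pulses have $\min(\tau,F-\tau)\ge F/\log F$. This has probability $1-o(1)$.

Consider a pulse in a good cycle. Follow the maximizing model of $\xi^{(p)}$ up to position $\tau$, and the minimizing model afterwards. The distances of $\xi^{(p),n}$ from the maximum and the minimum of $\xi^{(p)}$ add up to one. So, by Lemma 8, the sum of $\zeta_t^{k_t}-\zeta_t^n$ along this path is at least
$$\frac B\pi\log\frac F{\log F}-2B=(2-o(1))\,b.\tag{B.1}$$

*Step 2: every quiet block of a good cycle is an error.* Let $R_{kl}=\epsilon/K$ for $l\notin\{k,n\}$. Let $R_{kn}=\omega\in(0,\epsilon/K]$ for $k\ne n$, where $\omega$ will be chosen below. Then $R>0$ and $R_{kk}>1-\epsilon$. By (A.3), for every $k$ and every $l\ne n$,
$$r^l_t\ge\frac{r^k_{t-1}R_{kl}\Lambda^l_t}{1+\omega S_{t-1}}.\tag{B.2}$$
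Let $t$ lie in the quiet stretch after pulse $p\ge1$. We show that $r_t^l>1$ for some $l\ne n$, whatever the credits were at the start of the cycle.

Suppose first that $\omega S_u\le1/T_c$ at all times $u$ from the last block before the cycle up to $t-1$. Iterate (B.2) along a path. The denominators have product at most $e$, and the diagonal entries of $R$ have product at least $(1-\epsilon)^{T_c}=1-o(1)$.

In the direct case, leave $n$ for $l$ just after position $\tau$ of pulse $p$. By (B.1),
$$\log r^l_t\ge2b-b-\delta(F+T_q)-o(b)\ge(\eta-o(1))\,b>0.$$

In the alternating case, leave $n$ for $k$ at the start of the cycle. Move between $k$ and $l$ just after position $\tau$ of each pulse. This path collects (B.1) $p+1$ times and makes $p+2$ changes. It spends at most $(p+1)F+pT_q$ blocks away from $n$. Its final model $k_t$ therefore satisfies
$$\log r_t^{k_t}\ge2(p+1)b-(p+2)b-p(1-\eta)b-o(b)=(p\eta-o(1))\,b>0.$$

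Suppose instead that $\omega S_u>1/T_c$ at one of those times. The noise is bounded, so all $\Lambda^l_i$ exceed a constant $\Lambda_*\in(0,1)$ that does not depend on $\omega$. By (A.3),
$$S_i\ge\Lambda_*\frac{(1-\omega)S_{i-1}}{1+\omega S_{i-1}}\ge\frac{\Lambda_*}4\min\Big(S_{i-1},\frac1\omega\Big).$$
Hence $S_t\ge(\Lambda_*/4)^{T_c}/(\omega T_c)$. Choose $\omega$ so small that this exceeds $K$. Then again $r_t^l>1$ for some $l\ne n$.

*Step 3: the symmetric matrix for $K=2$.* Here every $\xi$ is direct. Writing $\Lambda_t$ for the factor of the wrong model, we have $S_t=\Lambda_t\Phi(S_{t-1})$ with
$$\Phi(S)=\frac{\epsilon+(1-\epsilon)S}{1-\epsilon+\epsilon S}.$$
For $\epsilon<1/2$, the function $\Phi$ is increasing and $\Phi\ge\epsilon$. With $S_*=1/(\epsilon T_c)$, it also satisfies
$$\Phi(S)\ge\frac{1-\epsilon}{1+1/T_c}\min(S,S_*).$$

Let $u$ be the time of position $\tau$ of pulse $p$, and let $t$ lie in the following quiet stretch. Use $\Phi\ge\epsilon$ at the first step and the last display at the later steps. This gives
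$$\log S_t\ge\min\Big\{-b+\sum_{i=u+1}^t\log\Lambda_i,\ \ \log S_*+\min_{u<u'\le t}\sum_{i=u'}^t\log\Lambda_i\Big\}-O(1).$$
By (B.1), the first entry is at least $(\eta-o(1))b$.

For the second entry, note that the term $B\psi^\tau$ favors the wrong model after time $u$. So each sum in it is at least $-2B-\delta(F+T_q)$. Since $\log S_*=b-o(b)$, this entry is also at least $(\eta-o(1))b$. Thus $S_t>1$.

*Step 4: counting.* For either choice of $R$, every complete good cycle contains at least $MT_q$ errors. Therefore
$$\liminf_{T\to\infty}\frac{EN_{\rm err}}T\ge(1-o(1))\frac{MT_q}{T_c}\ge(1-o(1))\,(1-\eta)^2\,\frac M{M+1}\cdot\frac{\Gamma(C)(\log b)^2}{4\pi^2\delta\,b}.$$
Since $\eta$ and $M$ are arbitrary, (11) follows. ∎
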